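# Approximation Guarantees for Homogeneous Submodular Functions under One-Way Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of submodular maximization with budget $k$ is $\mu$-*homogeneous* if no element is worth more than $(1+\mu)\texttt{OPT}/k$. This large market condition was proposed to explain the performance of adaptive sampling, but it cannot improve the ratio attainable with polynomially many queries. We show that it does help when elements must be discarded before the whole input is seen, and we determine by how much. In the one-way communication model with two players, the optimal ratio on general instances is $2/3$. We find the optimal ratio for every $\mu$: it is $11/15$ at $\mu=0$ and decreases along an explicit curve until it reaches $2/3$ at $\mu=1/2$. With $p$ players and $\mu\le1$, the optimal ratio is $1/2+\Theta(1/(p^{2/3}+\mu p))$.

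## 1. Introduction

Many selection problems in machine learning ask for $k$ elements that maximize a monotone submodular function. In large applications, a single element often accounts for only a small share of the optimum. Balkanski & Singer (2018) formalized this as *homogeneity*, and combined it with curvature to analyze their adaptive sampling algorithm.

Their Theorem 3 states that, for any curvature $\kappa<1$, the approximation tends to $1$ as $\mu$ tends to $0$. This statement cannot hold. The standard instances that rule out a ratio above $1-\kappa/e$ with polynomially many queries can be made $0$-homogeneous, as we verify in Section 4.4.

Queries are only one source of loss, however. Adaptive sampling also discards elements permanently, and homogeneity was introduced to bound the value lost in this way.

*How much does homogeneity reduce the cost of discarding elements?*

The one-way communication model of Feldman et al. (2020) isolates this cost. The input is divided among $p$ players with unlimited computation, and each player passes only a short summary to the next. Feldman et al. show that the optimal ratio for two players is $2/3$, and they prove an upper bound of $1/2+O(\log^2p/p)$ for $p$ players. Homogeneous instances admit better guarantees than both. We prove:

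- The exact two-player ratio for every $\mu$. It equals $11/15$ at $\mu=0$ and $7/10$ at $\mu=1/5$, and it exceeds $2/3$ if and only if $\mu<1/2$ (Theorems 1 and 3).
- An optimal $p$-player ratio of $1/2+\Theta(1/(p^{2/3}+\mu p))$ for $\mu\in[0,1]$. The advantage over $1/2$ thus has order $p^{-2/3}$ until $\mu$ reaches order $p^{-1/3}$ (Theorems 2 and 4).
- Optimal ratios $1-4\kappa/15$ for two players and $1-\kappa/2+\Theta(\kappa p^{-2/3})$ for $p$ players, when $\mu=0$ and the curvature is $\kappa$ (Corollary 1).

The two main protocols are deterministic and do not know $\mu$. Like the $2/3$ protocol of Feldman et al., they use exponential computation. The lower bounds allow randomization and arbitrary encodings.

**Paper organization.** Section 2 defines the model. Section 3 gives the protocols and Section 4 the matching lower bounds. Section 5 discusses related work.

## 2. Preliminaries

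Throughout, $f$ is monotone and submodular with $f(\emptyset)=0$, and $f_S(T)=f(S\cup T)-f(S)$. It has *curvature* $\kappa$ if $f_S(a)\ge(1-\kappa)f(a)$ whenever $a\notin S$.

We use the model of Feldman et al. (2020). The budget $k$ and a ground set $W=W_1\sqcup\dots\sqcup W_p$ of size $n$ are public. Player $i$ receives $V_i\subseteq W_i$, can evaluate $f$ on subsets of $W_1\cup\dots\cup W_i$, and sends one message to player $i+1$. The last player must output at most $k$ elements of $V=\bigcup_iV_i$. We write $O$ for an optimal solution and assume $\texttt{OPT}=f(O)>0$. The instance is $\mu$-*homogeneous* if $f(a)\le(1+\mu)\texttt{OPT}/k$ for all $a\in V$.

**Definition.** *$\rho_p(\mu)$ is the supremum of the ratios that, for all sufficiently large $k$, some protocol achieves in expectation on all $\mu$-homogeneous instances with messages of $o(n)$ bits. Here $n\to\infty$ with $p$ and $k$ fixed.*

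We often use the standard *sampling inequality*. If a random set $A\subseteq B$ contains each element of $B$ with probability at least $\pi$, then $\mathbb E f_S(A)\ge\pi f_S(B)$. To see this, order $B$ and note that $f_S(A)$ is at least the sum, over $a\in A$, of the marginal contribution of $a$ to $S$ and its predecessors in $B$.

## 3. The Protocols

In this section we normalize $\texttt{OPT}=1$.

### 3.1. Two players

**Description of the protocol.** For each $m\in[k]$, the first player runs five steps of greedy with blocks of size $m$. That is, for $j=1,\dots,5$ she picks $A_j\subseteq V_1$ with $|A_j|\le m$ to maximize $f(A_1\cup\dots\cup A_j)$. She sends all these sets, which contain $O(k^2)$ elements. The second player outputs the best feasible subset of $V_2$ and the elements received.

**The tradeoff curve.** The following function will be the smallest value of $1+\mu$ at which a loss of $\eta$ can be forced. Let $\eta_1=(11-\sqrt{13})/27\approx0.274$ and $\eta_2=(47-\sqrt{145})/120\approx0.291$, and define

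$$
\Lambda(\eta)=\begin{cases}
\dfrac{(2-3\eta)(2-5\eta)}{4(1-3\eta)} & 4/15\le\eta\le\eta_1,\\[2mm]
\eta+\dfrac{1+\sqrt{12\eta-3}}{2} & \eta_1\le\eta\le\eta_2,\\[2mm]
\dfrac{8(3-5\eta)(2-5\eta)}{5(7-20\eta)} & \eta_2\le\eta\le3/10,\\[2mm]
\dfrac{9(1-2\eta)^2}{6-16\eta} & 3/10\le\eta\le1/3.
\end{cases}
$$

This function is continuous and increases strictly from $1$ to $3/2$. Indeed, the first, third and fourth pieces equal $(6+5y+1/y)/12$, $(6+5y+1/y)/10$ and $\frac9{16}(1+y+\frac1{4y})$ at $y=1-3\eta$, $y=\frac75-4\eta$ and $y=\frac32-4\eta$ respectively. All three expressions decrease for $0<y\le1/3$. Set

$$\rho^*(\mu)=1-\Lambda^{-1}\big(\min\{1+\mu,\,3/2\}\big).$$

The first three pieces solve the following minimization problem.

**Lemma 1.** *Let $\eta\in[4/15,3/10]$. For $\beta\ge2\eta$ define*

$$h_1(\beta)=\frac{\beta(3\beta+2\eta-2)}{2\beta-1},\qquad h_2(\beta)=\frac{2\beta(\beta-\eta)}{2\beta-3\eta}.$$

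*Let $\beta^*$ be the median of $\beta_1=1-\frac32\eta$, $\beta_2=\frac12\big(1+\sqrt{(4\eta-1)/3}\big)$ and $\beta_3=\frac65-2\eta$. Then $2\eta\le\beta^*\le\beta_3$ and $h_2(\beta^*)\le h_1(\beta^*)=\Lambda(\eta)\le4\eta$. Moreover, $\max(h_1,h_2)\ge\Lambda(\eta)$ on $[2\eta,\beta_3]$.*

*Proof.* We have $\beta_1<\beta_3$ and $\beta_2,\beta_3\ge2\eta$, so $\max(2\eta,\beta_1)\le\beta^*\le\beta_3$. As $\eta$ grows, $\beta_2$ crosses $\beta_1$ at $\eta_1$ and $\beta_3$ at $\eta_2$. Substitution then gives $h_1(\beta^*)=\Lambda(\eta)$. The identity

$$h_1(\beta)-h_2(\beta)=\frac{2\beta(\beta-2\eta)(\beta-\beta_1)}{(2\beta-1)(2\beta-3\eta)}$$

gives $h_2(\beta^*)\le h_1(\beta^*)$.

Both functions equal $4\eta$ at $\beta=2\eta$. The function $h_1$ decreases up to $\beta_2$ and then increases. The function $h_2$ decreases up to $(3+\sqrt3)\eta/2$, which exceeds $9\eta/4\ge\beta_1$.

If $\beta_1\le\beta_2$, then $\beta^*$ minimizes $h_1$ on $[2\eta,\beta_3]$. Otherwise $\beta^*=\beta_1$, the two functions agree there, $h_2$ is larger to its left and $h_1$ is larger to its right. The remaining claims follow in both cases. □

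**Theorem 1.** *For every $k$, the protocol is a $\rho^*(\mu)$-approximation on $\mu$-homogeneous instances.*

*Proof.* Suppose the output has value $1-\eta$ with $\eta>4/15$. We show that $\eta\le1/3$ and $1+\mu\ge\Lambda(\eta)$. Replace $f$ by $\min(f,1)$. This preserves submodularity, the values of feasible sets and the optimality of the greedy choices.

Let $O_i=O\cap V_i$, $m=|O_1|$, $\alpha=m/k$ and $\beta=f(O_2)$. We have $0<\alpha<1$, since otherwise the output is optimal. Homogeneity gives

$$1+\mu\ge\beta/(1-\alpha).\tag{1}$$

Take the blocks computed for this $m$. Write $A_{\le j}=A_1\cup\dots\cup A_j$ and $\delta_{j+1}=f_{A_{\le j}}(A_{j+1})$. Each $A_i\cup O_2$ is a possible output, so $f_{O_2}(A_i)\le1-\eta-\beta$. Hence, for $0\le j\le4$,

$$\delta_{j+1}\ge f_{A_{\le j}}(O_1)\ge1-f(A_{\le j}\cup O_2)\ge1-\beta-j(1-\eta-\beta).\tag{2}$$

The first $J$ terms of the progression on the right sum to

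$$\tfrac12J(J-1)\eta-\tfrac12J(J-3)(1-\beta).\tag{3}$$

This sum is at most $1$. Taking $J=3,4,5$ gives

$$\eta\le\tfrac13,\qquad\beta\le\tfrac32-3\eta,\qquad\beta\le\tfrac65-2\eta.\tag{4}$$

*Case $\alpha\le1/3$.* The set $A_{\le3}$ is feasible, so $1-\eta\ge3\eta$. This contradicts $\eta>4/15$.

*Case $\alpha\ge1/2$.* Add to $A_1$ the best subset of at most $k-m$ elements of $A_2$. The sampling inequality and (2) give $1-\eta\ge1-\beta+\frac{1-\alpha}{\alpha}\eta$, that is, $\eta\le\alpha\beta$. By (1),

$$1+\mu\ge\beta^2/(\beta-\eta)\ge4\eta.$$

If $\eta\le3/10$, Lemma 1 finishes this case. If $\eta>3/10$, then $\beta\le\frac32-3\eta<2\eta$. The function $\beta^2/(\beta-\eta)$ decreases on $(\eta,2\eta]$, and its value at $\frac32-3\eta$ is $\Lambda(\eta)$.

*Case $1/3<\alpha<1/2$.* Let $\Phi=\delta_1+\delta_2\ge1-\beta+\eta$. We can complete $A_{\le2}$ with up to $k-2m$ elements of either $A_3$ or $O_2$. By (2), $f(A_{\le2}\cup O_2)\ge1-\delta_3$, so

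$$1-\eta\ge\Phi+\frac{1-2\alpha}{\alpha}\delta_3,\qquad1-\eta\ge\Phi+\frac{1-2\alpha}{1-\alpha}(1-\Phi-\delta_3).\tag{5}$$

Averaging these with weights $\alpha$ and $1-\alpha$ gives $\eta\le2\alpha(1-\Phi)\le2\alpha(\beta-\eta)$. Thus $\beta>2\eta$ and $\beta/(1-\alpha)\ge h_2(\beta)$.

Substituting (2) into the first inequality of (5) gives $(1-\alpha)(3\beta+2\eta-2)\le2\beta-1$, so $\beta/(1-\alpha)\ge h_1(\beta)$. Finally, (4) gives $2\eta<\beta\le\beta_3$, and hence $\eta<3/10$. Lemma 1 and (1) complete the proof. □

### 3.2. Many players

Replacing each player's part of $O$ by a greedy block of the same size gives a $1/2$-approximation. We make two changes. Early players get slightly more than their share of the budget, and each block is drawn from a list of good blocks that overlap little with one another. A short list improves the usual analysis directly. A long list forces the solution to overlap with distant parts of $O$. On a homogeneous instance, this means that value is collected ahead of schedule, so the extra early budget pays off.

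**Description of the protocol.** A player holding $U$ can extend a partial solution $S$ by any candidate produced by the following procedure.

> **STAGE$(S,U)$.** For every $m\in[k]$ and $h\in\{0,\dots,k\}$:
>
> 1. Let $M=\max\{f_S(B):B\subseteq U,\ |B|\le m\}$ and $\mathcal B=\{B\subseteq U:|B|\le m,\ f_S(B)\ge hM/k\}$.
> 2. For $j=1,\dots,k$, choose $B_j\in\mathcal B$ to maximize $f(S\cup B_1\cup\dots\cup B_j)$.
> 3. For every $j\in[k]$ and $r\in\{0,\dots,k\}$, resize $B_j$ as follows.
>    - If $r<m$, place $B_j$ on a cycle of $m$ positions, some possibly empty. Each of the $m$ arcs of length $r$ is a candidate.
>    - If $r\ge m$, the candidate is $B_j\cup C$, where $C\subseteq U$ maximizes $f_{S\cup B_j}(C)$ subject to $|C|\le r-m$.

The players maintain every set reachable from $\emptyset$ in at most $2p$ stages in total, together with its stage count. A player may perform several consecutive stages, or none. The last player outputs the best feasible set. Each stage has $O(k^5)$ candidates, so messages contain $k^{O(p)}$ elements.

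**The budget schedule.** Assume $\mu\le1$ and $k\ge p$, so every element has value at most $2/k$. Choose integers $K_j\ge|O\cap V_j|$ with sum $k$. Cut each into as few positive parts of size at most $\lceil k/p\rceil$ as possible, and split $O\cap V_j$ accordingly. This gives $q\le2p$ stages in player order, with sizes $k_i$ summing to $k$ and a partition $O=O_1\sqcup\dots\sqcup O_q$ with $|O_i|\le k_i$. Set

$$w=\lceil128(p^{2/3}+\mu p)\rceil,\qquad\gamma=\frac1{400w^2},\qquad\theta_i=\theta_0-i\gamma,\qquad x_i=\frac{1+\theta_i}{1-\theta_i}.$$

By continuity, some $\theta_0\in[0,q\gamma]$ satisfies $\sum_ix_ik_i=k$. Then $|\theta_i|\le2p\gamma\le1/3$ and $x_i\in[1/2,2]$. Since $(x_i-1)/2=\theta_i+\theta_i^2/(1-\theta_i)$,

$$\sum_i\theta_ik_i/k\ge-6p^2\gamma^2.\tag{6}$$

We follow a random branch $S_0=\emptyset$, $S_i=S_{i-1}\cup A_i$ with $|A_i|\le x_ik_i$, so that $S_q$ is feasible. The randomness is used only in the analysis. Let $Z_i=O_{i+1}\cup\dots\cup O_q$, and define

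$$G_i=f_{S_{i-1}}(A_i),\qquad d_i=f(S_{i-1}\cup Z_{i-1})-f(S_i\cup Z_i),$$

$$v_i=f_{S_{i-1}}(O_i),\qquad\sigma_i=v_i-d_i.$$

Here $G_i$ is the gain of stage $i$ and $d_i$ is the loss from replacing $O_i$ by $A_i$. Submodularity gives $\sigma_i\ge0$. Also, $\sum_iG_i=f(S_q)=1-\sum_id_i$.

**Lemma 2.** *Given $S_{i-1}$, there is a distribution over candidates $A_i$ of size at most $x_ik_i$ such that*

$$\mathbb E[G_i-d_i]\ge\theta_i\,\mathbb E[G_i+d_i]+\tfrac13\mathbb E\sigma_i-\tfrac4k,\tag{7}$$

*and, for every $T\subseteq V$ with $f(T)\le4w/p$,*

$$\mathbb E f_{S_{i-1}\cup T}(A_i)\ge\frac{v_i}4-\frac1{64p}-128w\,\mathbb E\sigma_i-\frac{258w}k.\tag{8}$$

*Proof.* Write $S=S_{i-1}$ and drop the index $i$ from $A,G,d,v,\sigma,x,\theta,Z$. Take $m=k_i$ and $r=\lfloor xm\rfloor$. Since $v\le M\le1$, there is an $h$ with $v-1/k\le hM/k\le v$. For this $h$, we have $O_i\in\mathcal B$ and $f_S(B_j)\ge v-1/k$ for all $j$.

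Let $t$ be the first index in $[k]$ with $f_{S\cup B_{\le t}}(O_i)\le v/2$, or $t=k$ if there is none. The set $O_i$ is available at every greedy step, so

$$f_S(B_{\le t})\ge tv/2.\tag{9}$$

Draw $B$ uniformly from $B_1,\dots,B_t$. Let $A$ be its resized version, using a uniformly random arc if $r<m$. Since $f(B)\le2m/k$, the sampling inequality gives, for every fixed set $R$,

$$\mathbb E f_R(A)\ge\min(1,x)\,\mathbb E f_R(B)-\frac2k\ge\frac{f_R(B_{\le t})}{2t}-\frac2k.\tag{10}$$

We first prove (7). If $x\le1$, then (10) gives $\mathbb EG\ge xv-3/k$. If $x>1$, compare $C$ with a random subset of $O_i$ to obtain

$$G\ge v+(x-1)f_{S\cup B}(O_i)-3/k\ge v+(x-1)d-3/k.$$

The last step uses $d\le f_{S\cup A\cup Z}(O_i)\le f_{S\cup B}(O_i)$. Since $v=d+\sigma$, both cases give $\mathbb EG\ge x\,\mathbb Ed+\frac12\mathbb E\sigma-3/k$. Multiplying by $1-\theta$ proves (7).

Next we show that a short list makes $\sigma$ large:

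$$\mathbb E\sigma\ge\frac v{4t}-\frac2k.\tag{11}$$

If $t=k$, the right side is negative. Otherwise put $u=f_{S\cup Z}(O_i)\le v$. Then $\sigma=v-u+f_{S\cup Z}(A)$, and the choice of $t$ gives $f_{S\cup Z}(B_{\le t})\ge u-v/2$. By (10),

$$\mathbb E\sigma\ge v-u+\frac{u-v/2}{2t}-\frac2k\ge\frac v{4t}-\frac2k.$$

Finally, (9) gives $f_{S\cup T}(B_{\le t})\ge tv/2-f(T)$. By (10),

$$\mathbb E f_{S\cup T}(A)\ge\frac v4-\frac{2w}{pt}-\frac2k.$$

If $v\ge1/(16p)$, then (11) gives $2w/(pt)\le32wv/t\le128w(\mathbb E\sigma+2/k)$, which proves (8). If $v<1/(16p)$, the right side of (8) is negative. □

Let $Y_j=f(S_j)+f(Z_j)-f(S_j\cup Z_j)$ be the overlap between the current solution and the rest of the optimum. Note that $Y_q=0$.

**Lemma 3.** *For $1\le i\le j\le q$ and $T=O_i\cup\dots\cup O_j$,*

$$Y_j\ge\sum_{l=i}^j\big(f_{S_{l-1}\cup T}(A_l)-\sigma_l\big).$$

*Proof.* The marginal contributions sum to $f(S_j\cup T)-f(S_{i-1}\cup T)$. The $d_l$ sum to $f(S_{i-1}\cup T\cup Z_j)-f(S_j\cup Z_j)$. The $v_l$ sum to at least $f_{S_j}(T)$. The right side is therefore at most $f(S_j)+f_{S_{i-1}\cup T}(Z_j)-f(S_j\cup Z_j)\le Y_j$. □

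**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $p\ge2$, $\mu\in[0,1]$ and $k\ge Cp^2$, the protocol has approximation ratio at least*

$$\frac12+\frac c{p^{2/3}+\mu p}$$

*on $\mu$-homogeneous instances.*

*Proof.* Draw each stage as in Lemma 2. Let $\nu=\mathbb Ef(S_q)$ and $\bar\sigma=\sum_i\mathbb E\sigma_i$. The output has value at least $\nu$. We may assume $\nu\le3/4$, so that $\sum_i\mathbb Ev_i\ge1-\nu\ge1/4$.

Apply Lemma 3 to the windows $[j-w+1,j]\cap[1,q]$ for $j=1,\dots,q+w-1$. Every stage lies in exactly $w$ of them, and every window has $f(T)\le w\lceil k/p\rceil\cdot2/k\le4w/p$. The windows with $j\ge q$ are bounded by $Y_q=0$. By (8),

$$\sum_{j<q}\mathbb EY_j\ge\frac w{32}-129w^2\bar\sigma-\frac{516w^2p}k.\tag{12}$$

Let $s_j=\sum_{i\le j}k_i/k$. Homogeneity gives $f(Z_j)\le(1+\mu)(1-s_j)$. Hence

$$\sum_{i\le j}(G_i+d_i)=Y_j+1-f(Z_j)\ge s_j+Y_j-\mu.$$

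For $j=q$ this sum equals $1=s_q$. Summation by parts and (6) now give

$$\sum_i\theta_i(G_i+d_i)\ge\gamma\sum_{j<q}Y_j-2p\gamma\mu-6p^2\gamma^2.\tag{13}$$

Summing (7) over all stages and inserting (12) and (13), we obtain

$$2\nu-1\ge\Big(\frac13-129\gamma w^2\Big)\bar\sigma+\gamma\Big(\frac w{32}-2p\mu-6p^2\gamma\Big)-\frac{10p}k.$$

The first coefficient is positive. Also, $2p\mu\le w/64$ and $6p^2\gamma\le w/128$. Thus $2\nu-1\ge1/(51200w)-10p/k$. Since $w=O(p)$, the theorem follows for $C$ large enough. □

## 4. Lower Bounds

We reduce from the problem $\mathrm{CHAIN}_p(N)$ of Cormode et al. (2019). For each $i<p$, player $i$ has a string $X^i\in\{0,1\}^N$ and player $i+1$ has an index $t_i\in[N]$. The bits $X^i_{t_i}$ are promised to be equal, and the last player must output their common value. Every one-way protocol that succeeds with probability $2/3$ has a message of at least $N/(36p^2)$ bits (Feldman et al., 2020, Theorem 3.3 of the arXiv version).

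In our constructions, each $W_i$ with $i<p$ consists of $N$ blocks of $k_i$ elements, and $\sum_{i<p}k_i+|W_p|\le k$. The function $f_t$ depends on a vector $t\in[N]^{p-1}$. We call block $t_i$ of $W_i$ *planted*.

**Lemma 4.** *Fix $p,k$ and $\epsilon>0$. Suppose that for all $N$ and $t$:*

1. *the restriction of $f_t$ to $W_1\cup\dots\cup W_i$ depends only on $t_1,\dots,t_{i-1}$;*
2. *the instance with $V=W$ is $\mu$-homogeneous;*
3. *every feasible set that avoids the planted blocks has value at most $\rho\,\texttt{OPT}$.*

*Then a $(\rho+\epsilon)$-approximation on $\mu$-homogeneous instances requires messages of $\Omega(\epsilon n/(kp^2))$ bits as $n\to\infty$.*

*Proof.* Replace each element of $W_1,\dots,W_{p-1}$ by two twins, labeled $0$ and $1$, which $f_t$ treats as the same element. Then $n\le3Nk$. Player $i<p$ takes from block $j$ the twins labeled $X^i_j$, and player $p$ takes $W_p$. This instance is always $\mu$-homogeneous. By forwarding their indices, the players can simulate their oracles.

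With probability at least $\epsilon$, the output has value above $\rho\,\texttt{OPT}$. It then contains a planted element, whose label is the answer to CHAIN. Running $\lceil2/\epsilon\rceil$ independent copies succeeds with probability at least $1-e^{-2}>2/3$. The indices add only $O(p\log N)$ bits. □

### 4.1. Two players

**Theorem 3.** *For every $\mu\ge0$, $\rho_2(\mu)=\rho^*(\mu)$.*

*Proof.* By Theorem 1, it remains to construct hard instances. Fix $\eta\in[4/15,1/3]$. Let $\beta=\beta^*$ if $\eta\le3/10$, and $\beta=\frac32-3\eta$ otherwise. Define

$$\alpha=1-\beta/\Lambda(\eta),\qquad\delta_{j+1}=\max\{0,\ 1-\beta-j(1-\eta-\beta)\}\quad(j\ge0).$$

In the first case, $1-\alpha=(2\beta-1)/(3\beta+2\eta-2)$, so $1/3<\alpha\le1/2$. In the second, $\alpha=\eta/\beta>1/2$. In both cases $\beta<1-\eta$, so the sequence $\delta_j$ is nonincreasing and convex. Moreover, $\delta_2=\eta$ and $\delta_3=2\eta+\beta-1\ge0$.

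We check that $\sum_j\delta_j\le1$. In the second case, the first four terms of the progression are nonnegative and sum to $1$, and the rest are nonpositive. In the first case, the same holds with five terms when $\beta=\beta_3$. Decreasing $\beta$ to $\beta^*$ does not increase the sums (3) for $J\ge3$, and $\delta_1+\delta_2=1-\beta+\eta\le1$.

**The function.** Let $\varphi(j)=\delta_1+\dots+\delta_j$. Define $g$ on subsets of $[N]\cup\{*\}$ by

$$g(J)=\varphi(|J|),\qquad g(J\cup\{*\})=\varphi(|J|)+1-\varphi(|J\cup\{t\}|)\qquad(J\subseteq[N]).$$

Its marginal contributions are as follows.

- The element $*$ contributes $1-\varphi(|J\cup\{t\}|)$.
- The index $t$ contributes $\delta_{|J|+1}$, with or without $*$.
- Any other index contributes $\delta_{|J|+1}$ if $*$ is absent, $\delta_{|J|+1}-\delta_{|J|+2}$ if $*$ is present and $t$ is absent, and $0$ if both are present.

These are nonnegative and nonincreasing, so $g$ is monotone and submodular.

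Suppose first that $\alpha k$ is an integer. The first player has $N$ blocks of size $\alpha k$, and the second has one block $*$ of size $(1-\alpha)k$. Let $f_t(S)$ be the multilinear extension of $g$ at the vector $z$ whose coordinates are the fractions of the blocks contained in $S$. This function is monotone and submodular, and its restriction to $W_1$ does not depend on $t$.

Blocks $t$ and $*$ together give $\texttt{OPT}=1$. The singleton values are $(1-\beta)/(\alpha k)$ and $\beta/((1-\alpha)k)=\Lambda(\eta)/k$. Since $\Lambda(\eta)\ge1$, the first is at most $1/k$. The instance is therefore $(\Lambda(\eta)-1)$-homogeneous.

**Solutions that avoid the planted block.** These satisfy $z_t=0$ and $\alpha\sum_jz_j+(1-\alpha)z_*\le1$. The multilinear extension is convex along any line on which one coordinate increases and another decreases. Its maximum under these constraints is thus attained with at most one fractional coordinate. There are three possibilities.

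- If $\sum_jz_j\le1$, the value is at most $1-\delta_2=1-\eta$.
- If $z_*=0$, the value is at most the linear interpolation of $\varphi$ at $1/\alpha$. This equals $1-\eta$ by the choice of $\alpha$.
- Otherwise $z_*$ is fractional, exactly two $z_j$ equal $1$, and $\alpha<1/2$. The value is at most the second right-hand side of (5). The first right-hand side equals $1-\eta$, and their weighted average is $1-2\alpha(\beta-\eta)$. This average is at most $1-\eta$ because $\beta/(1-\alpha)\ge h_2(\beta)$ by Lemma 1. So the value is again at most $1-\eta$.

For $\mu=0$, apply Lemma 4 with $\eta=4/15$, $\alpha=2/5$ and any $k$ divisible by $5$. For $\mu>0$, take any $\eta\in(4/15,1-\rho^*(\mu))$, so that $\Lambda(\eta)<1+\mu$, and round the block sizes. As $k\to\infty$, rounding changes the homogeneity parameter and the bound $1-\eta$ by $o(1)$. Lemma 4 gives $\rho_2(\mu)\le1-\eta$, and we let $\eta$ tend to $1-\rho^*(\mu)$. □

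For $\mu=0$ and $k=5$, the first player holds pairs with successive gains $6/15$, $4/15$ and $2/15$, and the second holds a triple worth $9/15$. All three possibilities then give exactly $11/15$.

### 4.2. Many players

We use a coverage function whose universe is continually renewed. There are $P=p-1$ phases, one for each player but the last, and $W_p=\emptyset$.

**The function.** Fix weights $b_1,\dots,b_P>0$ and rates $\lambda_1,\dots,\lambda_P\in(0,1)$. Consider the experiment in which each block of each phase $i$ independently *fires* with probability $\lambda_i$, and each firing block selects one of its elements uniformly at random.

A point of the universe is a birth phase $j$ together with an outcome of this experiment. Its weight is $b_j$ times the probability of the outcome. The point is *alive* from phase $j$ through the first phase $i\ge j$ whose planted block fires, and it *dies* in that phase. An element of phase $i$ covers the point if the point is alive in phase $i$ and the element is selected.

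This function satisfies condition 1 of Lemma 4. The weight $\ell_i$ alive in phase $i$ obeys

$$\ell_1=b_1,\qquad\ell_{i+1}=(1-\lambda_i)\ell_i+b_{i+1}.$$

Every element of phase $i$ has value $\lambda_i\ell_i/k_i$. The planted elements cover disjoint sets of total weight $\sum_i\lambda_i\ell_i$.

**Lemma 5.** *Given any $z_1,\dots,z_P>0$, define*

$$\zeta_1=z_1,\qquad\zeta_{i+1}=(1-\lambda_i)^2\zeta_i+z_{i+1},\qquad c_i=\tfrac14\lambda_i(2-\lambda_i)\zeta_i+\lambda_i^2\ell_i.$$

*If $S$ avoids the planted blocks and $x_i=|S\cap W_i|/k_i$, then*

$$f_t(S)\le\sum_j\Big(\frac{b_j}2+\frac{(z_j-b_j)^2}{2b_j}\Big)+\sum_i\lambda_i^2\ell_i+\sum_ic_i(x_i-1).$$

*Proof.* Call phase $i$ a *hit* if it selects an element of $S$. Hits are independent across phases and independent of the planted blocks. The probability of a hit is at most $\lambda_ix_i$. It is also at most $1-(1-\lambda_i)^{x_i}$, since $1-\lambda y\ge(1-\lambda)^y$ for $y\in[0,1]$.

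The points that are hit in the phase in which they die have weight at most $\sum_i\lambda_i^2\ell_ix_i$. Every other covered point is hit in a phase that it survives.

Fix a birth phase $j$. Place consecutive intervals $I_j,\dots,I_P$ on $[0,\infty)$, starting at $0$, where $I_i$ has length $-\ln(1-\lambda_i)$. Let $x(s)=x_i$ on $I_i$, and $x(s)=0$ beyond the last interval. The death phase is distributed as the interval containing an exponential variable $T$ of mean $1$. If no interval contains $T$, the point never dies.

Given $T$, the probability of a hit in a survived phase is at most $1-e^{-H}$, where $H=\int_0^Tx(s)\,ds$. By concavity, every $\pi>0$ satisfies

$$1-e^{-H}\le1-\pi+\pi\ln\pi+\pi H.$$

Take $\pi=re^{-T}$ with $r=z_j/b_j$. We have $\mathbb Ee^{-T}=1/2$, $\mathbb E[Te^{-T}]=1/4$, and

$$\mathbb E[e^{-T}H]=\frac12\int_0^\infty x(s)e^{-2s}ds=\frac14\sum_{i\ge j}x_i\Delta_{ji},\qquad\Delta_{ji}=\lambda_i(2-\lambda_i)\prod_{l=j}^{i-1}(1-\lambda_l)^2.$$

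Since $\sum_i\Delta_{ji}\le1$ and $1-r+r\ln r\le(r-1)^2$,

$$\mathbb E[1-e^{-H}]\le\frac12+\frac{(r-1)^2}2+\frac r4\sum_{i\ge j}(x_i-1)\Delta_{ji}.$$

Multiply by $b_j$ and sum over $j$, using $\sum_{j\le i}z_j\Delta_{ji}=\lambda_i(2-\lambda_i)\zeta_i$. Adding $\sum_i\lambda_i^2\ell_ix_i$ gives the claim. □

**Theorem 4.** *For $p\ge2$ and $\mu\in[0,1]$,*

$$\rho_p(\mu)=\frac12+\Theta\Big(\frac1{p^{2/3}+\mu p}\Big),$$

*with absolute constants. The hardness holds for weighted coverage functions.*

*Proof.* Theorem 2 gives one direction. For the other, we may assume that $p$ is large. By Lemma 4, it suffices to construct a $0$-homogeneous instance with $\rho=1/2+O(p^{-2/3})$ and, for $\mu\ge p^{-1/3}$, a $\mu$-homogeneous instance with $\rho=1/2+O(1/(\mu p))$. Below, $S$ is any feasible set that avoids the planted blocks.

**Exact homogeneity.** Let $P$ divide $k$, and set

$$k_i=k/P,\qquad\ell_i=8+\tfrac12\min(i,P+1-i)^{2/3},\qquad\lambda_i=1/\ell_i.$$

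The differences $D_i=\ell_{i+1}-\ell_i$ satisfy $|D_i|\le\frac13\min(i,P-i)^{-1/3}$. The corresponding weights are $b_1=\ell_1$ and $b_{i+1}=1+D_i\ge2/3$, with sum $P+O(1)$. Every element has value $P/k$ and $\texttt{OPT}=P$, so the instance is $0$-homogeneous.

Apply Lemma 5 with $\zeta_i=\ell_i/2-2$. This corresponds to $z_1=9/4$ and

$$z_{i+1}=D_i/2+(1-\lambda_i/2)(1-4\lambda_i)>0.$$

Hence $|z_{i+1}-b_{i+1}|=O(|D_i|+\lambda_i)$. Also, $c_i=\frac14-\frac18\lambda_i+\frac12\lambda_i^2$ lies in $[\frac14-\frac18\lambda_i,\frac14]$. Since $\sum_ix_i\le P$, we get $\sum_ic_i(x_i-1)\le\frac18\sum_i\lambda_i$. Therefore

$$f_t(S)\le\frac P2+O\Big(1+\sum_i\lambda_i+\sum_iD_i^2\Big)=\frac P2+O(P^{1/3}).$$

**The case $\mu\ge p^{-1/3}$.** Let $h=\mu/2$, $m=\lceil4/h\rceil$ and $R_i=(P+1-i+m)^2$. Set

$$\ell_i=hR_i,\qquad\lambda_i=\frac{R_i-R_{i+1}}{hR_i}\le\frac2{h\sqrt{R_i}}\le\frac12.$$

Then $\ell_{i+1}=(1-h\lambda_i)\ell_i$, which corresponds to $b_1=\ell_1$ and $b_{i+1}=(1-h)\lambda_i\ell_i$. The planted blocks have total value $F=R_1-m^2\ge P^2$. With $\tau=1/(hP)$,

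$$\sum_jb_j\le F+m^2=(1+O(\tau))F,\qquad\sum_i\lambda_i^2\ell_i\le4P/h\le4\tau F.$$

Apply Lemma 5 with $z_j=b_j$. Since $\sum_i\Delta_{ji}\le1$, the sum $\bar c=\sum_ic_i$ is at most $(\frac14+O(\tau))F$. Choose the block sizes $k_i=\lfloor kc_i/\bar c\rfloor$. Feasibility of $S$ then gives $\sum_ic_i(x_i-1)\le o(1)$ as $k\to\infty$. For large $k$,

$$f_t(S)\le\big(\tfrac12+O(\tau)\big)F\le\big(\tfrac12+O(\tau)\big)\texttt{OPT}.$$

It remains to check homogeneity. Let $u=(1-h)/(2-h)$. We have $\zeta_1=\ell_1$, and $\zeta_i\ge u\ell_i$ follows by induction from

$$\zeta_{i+1}\ge(1-2\lambda_i)u\ell_i+(1-h)\lambda_i\ell_i=u\ell_{i+1}.$$

Thus $c_i\ge u\lambda_i\ell_i/2$. For large $k$, every singleton value is at most

$$(1+O(\tau))\frac F{2uk}\le(1+h+O(\tau))\frac{\texttt{OPT}}k.$$

Finally, $\tau/h=O(p^{-1/3})$, so $h+O(\tau)\le\mu$ for large $p$. □

A single-pass streaming algorithm yields a $p$-player protocol for every $p$. The streaming barrier of $1/2$ therefore persists on $0$-homogeneous coverage functions.

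### 4.3. Curvature

**Corollary 1.** *On $0$-homogeneous instances with curvature $\kappa\in(0,1]$, the optimal ratio is $1-4\kappa/15$ for two players and $1-\kappa/2+\Theta(\kappa p^{-2/3})$ for $p$ players.*

*Proof.* Let $M=\texttt{OPT}/k$. In our $0$-homogeneous hard instances, every element has value $M$. After introducing the twins of Lemma 4, replace $f$ by $\kappa f(S)+(1-\kappa)M|S|$. This function has curvature $\kappa$, with the same singleton values and optimum. The bound $\rho$ in that lemma becomes $1-\kappa+\kappa\rho$.

Conversely, in any $0$-homogeneous instance, $O$ consists of $k$ elements of $V'=\{a\in V:f(a)=M\}$. The function

$$g(S)=\frac1\kappa\Big(f(S)-(1-\kappa)\sum_{a\in S}f(a)\Big)$$

is monotone and submodular, and it is $0$-homogeneous on $V'$ with optimum $kM$. Run the appropriate protocol of Section 3 on $g$ and $V'$. Also forward up to $k$ elements of $V'$, and use them to pad the output to size $k$. A ratio $\rho$ for $g$ then gives $1-\kappa+\kappa\rho$ for $f$.

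The players need not know $M$ in advance. They use the largest singleton value seen so far and restart when it increases, since the earlier players then hold no element of $V'$. □

### 4.4. Value queries

We finish with the claim from the introduction. The bound $1-\kappa/e$ is due to Sviridenko et al. (2015), and the argument is the standard one of Nemhauser & Wolsey (1978) and Vondrák (2013). We only check that exact homogeneity can be arranged.

**Proposition 1.** *For fixed $\kappa\in(0,1]$ and $\epsilon\in(0,1)$, no offline algorithm with polynomially many value queries has expected ratio $1-\kappa/e+2\epsilon$ on all $0$-homogeneous functions with curvature $\kappa$.*

*Proof.* Let $n=\lceil2k/\epsilon^2\rceil$, and let $O$ be a uniformly random set of size $k$. Put $x=|S\cap O|/k$ and $y=|S\setminus O|/k$. Let $\psi(s)=s$ for $s\le\epsilon$, and $\psi(s)=1-(1-\epsilon)e^{-(s-\epsilon)/(1-\epsilon)}$ otherwise. Define

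$$F(x,y)=\begin{cases}\psi(x+y)&x\le\epsilon,\\1-(1-x)e^{-y/(1-\epsilon)}&x\ge\epsilon.\end{cases}$$

Both partial derivatives are continuous, nonnegative and nonincreasing in both variables. Hence

$$f(S)=\kappa\min\{1,\ (1-\epsilon)F(x,y)+\epsilon|S|/k\}+(1-\kappa)|S|/k$$

is monotone and submodular. For $k\ge1/\epsilon$, it has curvature $\kappa$, singleton values $1/k$ and $f(O)=1$.

On sets of size at least $k/\epsilon$, the minimum equals $1$. A fixed smaller set has $x\le\epsilon$ except with probability $e^{-\Omega(\epsilon k)}$. Take a union bound along the execution in which $F$ is replaced by $\psi(|S|/k)$. With probability $1-o(1)$, the algorithm follows this execution and outputs a set of value at most $1-\kappa(1-\epsilon)^2/e\le1-\kappa/e+\epsilon$. □

## 5. Related Work

**Homogeneity and curvature.** Homogeneity is due to Balkanski & Singer (2018). The operation used in Corollary 1 is their curvaturing, which appears earlier in Iyer et al. (2013). In the adaptive model, a ratio of $1-1/e-\epsilon$ is attainable in logarithmically many rounds without either assumption (Balkanski et al., 2019; Ene & Nguyen, 2019).

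**One-way communication.** The closest work is Feldman et al. (2020). We take from it the model, the use of CHAIN, and the idea that the first player should optimize over many sizes, including infeasible ones. Their coverage construction builds on Feige (1998) and McGregor & Vu (2019), and it removes each planted set from the universe available to later players. Ours also adds new points in every phase, which allows the singleton values to be equalized. The convexity argument in Theorem 3 is that of pipage rounding (Calinescu et al., 2011).

**Streaming.** Badanidiyuru et al. (2014) obtain $1/2-\epsilon$ in one pass. Huang et al. (2020) use branching to approach $k/(2k-1)$, and they analyze budgets that differ from the size of the optimum. Our many-player protocol uses both ideas, but its advantage over $1/2$ does not vanish as $k$ grows. Hajiaghayi et al. (2026) determine the optimal single-pass ratios under matroid and knapsack constraints. These results do not give guarantees in terms of homogeneity.

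## References

Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., and Krause, A. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.

Balkanski, E. and Singer, Y. Approximation guarantees for adaptive sampling. In *ICML*, 2018.

Balkanski, E., Rubinstein, A., and Singer, Y. An exponential speedup in parallel running time for submodular maximization without loss in approximation. In *SODA*, 2019.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

Cormode, G., Dark, J., and Konrad, C. Independent sets in vertex-arrival streams. In *ICALP*, 2019.

Ene, A. and Nguyen, H. L. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. In *SODA*, 2019.

Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

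Feldman, M., Norouzi-Fard, A., Svensson, O., and Zenklusen, R. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020. arXiv:2003.13459.

Hajiaghayi, M., Mittal, D., and Monemizadeh, M. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

Huang, C.-C., Kakimura, N., Mauras, S., and Yoshida, Y. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. arXiv:2002.05477, 2020.

Iyer, R., Jegelka, S., and Bilmes, J. Curvature and optimal algorithms for learning and minimizing submodular functions. In *NIPS*, 2013.

McGregor, A. and Vu, H. T. Better streaming algorithms for the maximum coverage problem. *Theory of Computing Systems*, 2019.

Nemhauser, G. L. and Wolsey, L. A. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

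Sviridenko, M., Vondrák, J., and Ward, J. Optimal approximation for submodular and supermodular optimization with bounded curvature. In *SODA*, 2015.

Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.
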